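# The Shape of a Population Burst: Wulff Droplets in Low-Temperature Spike-Train Ensembles with Convex Response

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Boltzmann ensemble of complete spike trains, excitation drives activity to collapse in time. We ask what shape the collapsed state takes when a neuron can fire at most once per time bin. We treat a fixed excitatory network with a convex response, for example linear or rectified, and with delays made of a common latency and a fixed jitter. The network must have a unique, aperiodic most strongly self-exciting group, and the spike count must be at most one third of that group's capacity.

Winding the time axis into a helix turns the problem into that of a droplet on a torus. Without a mean-field approximation, we obtain the ground-state energy uniformly in the latency, the window and the spike count. At inverse temperatures much larger than the logarithm of the window, sustained rhythms and single discharges appear asymptotically as bands around the torus. Oscillatory bursts appear as Wulff droplets.

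For networks in which every neuron sends and receives the same distribution of delays, we find the burst explicitly. With linear response, its inter-onset intervals run through the quantiles of that distribution in increasing order, on the scale of the whole burst. It has about $\sqrt{2\alpha/G}$ cycles, where $\alpha$ is the number of spikes per neuron and $G$ is the Gini mean difference of the delays. A nonlinear response makes the burst begin abruptly and end gradually.

## I. Introduction

Pyrzowski, Messio, Marrelec and Markiewicz [1] assign a Boltzmann weight to an entire spike train, rewarding each spike for the input it receives from earlier ones. Their linearized mean-field theory puts no bound on the firing rate. Its collapsed states consist of one, two or three arbitrarily sharp peaks. They observe that refractoriness is one of the effects preventing such a collapse in the microscopic ensemble.

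We ask what replaces these peaks. When many spikes must be placed and none can be stacked, how many cycles does the burst have, how long is each, and when does it stop oscillating?

For convex responses, and under the two conditions on the network stated below, the answer is geometric. If all delays are close to $\mu$, write time as $t=k\mu+x$, with $k$ a cycle number and $x$ a position within the cycle. Synapses become short bonds in the $(k,x)$ plane, and the energy becomes a boundary length. An oscillatory burst is a droplet in this plane, and its successive slices are the pulses seen in the raster.

Section II defines the ensemble and reviews related work. Section III reduces the energy to a line tension. Section IV gives the phase diagram, and Sec. V computes the burst. Section VI considers what a burst reveals about the delays, and Sec. VII concludes. The upper and lower bounds behind the phase diagram are proved in the appendices.

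## II. Spike-train ensemble with bounded firing rate

### A. Network model

The network is a finite directed graph. A synapse $e:i\to j$ has weight $W_e>0$ and delay

$$\Delta_e=\mu+X_e\ge1,\qquad \mu,X_e\in\mathbb Z .$$

Loops and parallel synapses are allowed, so a finite nonnegative response kernel can be absorbed into the graph. In formulas indexed by $e$, the letters $i$ and $j$ denote its source and target.

A microstate is a raster $n_{jt}\in\{0,1\}$, $t\in\mathbb Z/K\mathbb Z$, with exactly $M$ spikes. The only refractory constraint is one spike per bin. As in Sec. II D of [1], its weight is $e^{-\beta E}$, where

$$E(n)=-\sum_{j,t}n_{jt}\,\phi\Big(\sum_{e:i\to j}W_e\,n_{i,t-\Delta_e}\Big).\tag{1}$$

We assume that $\phi:[0,\infty)\to[0,\infty)$ is convex and that $\phi(0)=0$.

The graph, $W$, $X$ and $\phi$ are fixed. Constants $C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on these data. They do not depend on $\mu$, $K$ or $M$.

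### B. The core and its flows

A group $B$ of neurons that fires in every bin gains, per bin, the energy

$$\Phi(B)=\sum_{j\in B}\phi\Big(\sum_{e:i\to j,\ i\in B}W_e\Big).$$

Let $\kappa=\max_{B\ne\emptyset}\Phi(B)/|B|$. Our first assumption is:

**(H1)** The maximum is attained by a unique group $B_*$, called the *core*.

Put $N_*=|B_*|$ and $\alpha=M/N_*$. We assume throughout that $1\le\alpha\le K/3$.

For $j\in B_*$, let $w_j$ be the total weight it receives from the core, and set

$$\phi_j=\phi(w_j),\qquad \psi_j(w)=\phi_j-\phi(w_j-w).$$

Thus $\psi_j(w)$ is the support lost when inputs of weight $w$ are missing. A *core synapse* has both ends in $B_*$ and a target with $\phi_j>0$. These synapses connect the core as an undirected graph, since otherwise each component would also be a maximizer.

Attach to each core synapse the vector $h_e=(1,X_e)$. Our second assumption is aperiodicity:

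**(H2)** The sums $\sum\pm h_e$ along closed walks of core synapses generate $\mathbb Z^2$. The sign is negative when a synapse is traversed backwards.

Let $\mathcal P$ be the polytope of vectors $\xi\ge0$ on core synapses such that

$$\sum_{e\in F}\xi_e\le\psi_j\Big(\sum_{e\in F}W_e\Big)$$

for every $j$ and every set $F$ of core synapses entering $j$. Let $\Xi\subset\mathcal P$ consist of those $\xi$ whose inflow minus outflow at each $j$ equals $\phi_j-\kappa$. The shape of the burst will be the polygon

$$\mathcal W=\Big\{-\frac1{N_*}\sum_e\xi_eh_e:\ \xi\in\Xi\Big\},\qquad g=\operatorname{area}(\mathcal W).\tag{2}$$

Section III shows that $g>0$.

### C. Relation to existing work

Winding a chain into a two-dimensional lattice goes back to Kramers and Wannier [2]. The same idea underlies the space-time representation of delayed dynamics [3]. Braides, Causin and Solci [4] studied a ferromagnetic chain with short and long bonds from this viewpoint. Droplet–strip transitions on a torus are known for the Ising model [5].

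In the infinite plane, Barber and Erde [6] solved the edge-isoperimetric problem asymptotically for every Cayley graph of $\mathbb Z^2$, with zonotopes as optimal shapes. Chambolle and Kreutz [7] obtained a finite cell formula for periodic pair interactions and deduced by duality that the Wulff shape is a polytope. Our Eq. (8) is a nonlinear counterpart of their formula. Continuum limits of submodular perimeters were obtained in [8], and sharp isoperimetric asymptotics for groups of polynomial growth in [9]. The link between densest subsets and submodular polytopes is classical [10].

The planar Wulff construction is therefore a known tool. What we add is its derivation from Eq. (1), which is directed and nonlinear and has neuron-dependent bulk terms. We also obtain an error bound valid on all the tori that occur, however thin. The resulting phase diagram and burst laws are, to our knowledge, new.

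## III. Two-dimensional reduction of the trajectory ensemble

### A. Concentration on the core

Define the *deficit*

$$D(n)=\frac{E(n)+\kappa M(n)}{N_*},$$

where $M(n)$ is the number of spikes in $n$. Each summand $n_{jt}\phi(\cdot)$ in Eq. (1) is a product of nonnegative, nondecreasing, supermodular functions of the set of spikes. Hence $D$ is submodular:

$$D(A)+D(A')\ge D(A\cap A')+D(A\cup A').$$

Repeated use of this inequality shows that replacing a family of sets by the level sets of the sum of their indicators cannot increase the total deficit. Apply this to the $K$ time shifts of $n$. If neuron $j$ fires $M_j$ times and $B_y=\{j:M_j\ge y\}$, we obtain

$$N_*D(n)\ge\sum_{y=1}^K\big[\kappa|B_y|-\Phi(B_y)\big]\ge0.\tag{3}$$

By (H1), each bracket is at least a positive constant unless $B_y$ is empty or equals $B_*$. Therefore

$$M_j=O(D)\quad(j\notin B_*),\qquad M_j=\alpha+O(D)\quad(j\in B_*).\tag{4}$$

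Moreover, deleting all spikes outside the core does not increase $D$. To see this, take $A'$ to be the fully active core, whose deficit is zero.

### B. Local form of the deficit

Each $\psi_j$ is concave and nondecreasing. Edmonds' greedy formula for polymatroids [11] therefore gives, for real vectors $Y=(Y_e)$,

$$\Psi(Y):=\max_{\xi\in\mathcal P}\xi\cdot Y=\sum_j\int_0^\infty\psi_j\Big(\sum_{e\to j,\ Y_e>y}W_e\Big)dy.$$

In particular, for any numbers $b_j$ and $b'_e$,

$$\Psi\big((b_j-b'_e)_e\big)=\int_{\mathbb R}\Psi\big((\mathbf 1_{b_j>y}-\mathbf 1_{b'_e>y})_e\big)\,dy.\tag{5}$$

We claim that $\Xi$ meets the interior of $\mathcal P$. That interior is nonempty, because $\psi_j(w)>0$ whenever $w>0$ and $\phi_j>0$. The image of $\mathcal P$ under the map "inflow minus outflow" lies in the sum-zero hyperplane and has support function $a\mapsto\Psi((a_j-a_i)_e)$. By Eq. (5),

$$\Psi\big((a_j-a_i)_e\big)-\sum_j(\phi_j-\kappa)a_j=\int_{\mathbb R}\big[\kappa|\{a>y\}|-\Phi(\{a>y\})\big]dy .$$

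By (H1), this is positive for every nonconstant $a\in\mathbb R^{B_*}$. So $(\phi_j-\kappa)_j$ lies in the relative interior of the image. Linear maps take relative interiors of convex sets onto relative interiors, which proves the claim.

Fix an interior point $\xi^0$ of $\mathcal P$ that lies in $\Xi$, and define

$$\mathcal L(Y)=\frac{\Psi(Y)-\xi^0\cdot Y}{N_*}.$$

This function is convex, positively homogeneous and Lipschitz. It obeys Eq. (5), and $\mathcal L(Y)\asymp|Y|$.

For a raster supported on the core, put $Y_{et}=n_{jt}-n_{i,t-\Delta_e}$. Then

$$N_*D=\sum_t\Psi(Y_{\cdot t})+\sum_j(\kappa-\phi_j)M_j .$$

The flow condition on $\xi^0$ identifies the last sum with $-\sum_t\xi^0\cdot Y_{\cdot t}$. Hence

$$D(n)=\sum_t\mathcal L(Y_{\cdot t}).\tag{6}$$

The neuron-dependent bulk terms have cancelled. Only disagreements across synapses cost energy.

### C. The torus and its line tension

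The map $(k,x)\mapsto k\mu+x \bmod K$ on $\mathbb Z^2$ has kernel

$$\Gamma=\{\gamma_{q,r}=(q,\ rK-q\mu):\ q,r\in\mathbb Z\}.$$

A raster therefore defines functions

$$\tilde n_j(k,x)=n_{j,\ \mu\lfloor k\rfloor+\lfloor x\rfloor}\tag{7}$$

on the torus $\mathbb T=\mathbb R^2/\Gamma$, which has area $K$. A delay $\Delta_e$ acts on them as translation by $h_e$.

We define the line tension by letting each neuron shift its own boundary by an amount $a_j$:

$$\tau(p)=\min_{a}\mathcal L\big((p\cdot h_e+a_j-a_i)_e\big)=\frac1{N_*}\max_{\xi\in\Xi}\sum_e(\xi_e-\xi^0_e)\,p\cdot h_e.\tag{8}$$

The second equality is linear programming duality. Since the core is connected, a minimizer can be chosen with $|a|\le C|p|$.

If $\tau(p)=0$, then $p$ is orthogonal to every sum in (H2), so $p=0$. Thus $\tau(p)\asymp|p|$. The function $\nu\mapsto\tau(-\nu)$ is the support function of a translate $\mathcal W_0$ of $\mathcal W$. It follows that $\mathcal W_0$ contains the origin in its interior, and so $g>0$.

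For a region $S$ with outer normal $\nu$, put $\operatorname{Per}(S)=\int_{\partial S}\tau(-\nu)$. Two kinds of region compete. A dilate of $\mathcal W$ of area $\alpha$ has perimeter $2\sqrt{g\alpha}$. A straight band along a primitive vector $\gamma=\gamma_{q,r}$ has perimeter

$$\lambda(q,r):=\tau(\gamma^\perp)+\tau(-\gamma^\perp)=\frac1{N_*}\max_{\xi,\xi'\in\Xi}\sum_e(\xi_e-\xi'_e)(q\Delta_e-rK),\tag{9}$$

whatever its width. Equation (9) defines $\lambda$ for all $(q,r)$, and $\lambda(q,r)\asymp|\gamma_{q,r}|$.

## IV. Low-temperature phases of excitatory delayed networks

### A. Phase diagram

Set

$$\lambda_*=\min_{(q,r)\ne(0,0)}\lambda(q,r),\qquad D_*=\min\{2\sqrt{g\alpha},\ \lambda_*\},\qquad L=\sqrt{\alpha/g}.$$

Both results below assume the setting of Sec. II: convex $\phi$, conditions (H1) and (H2), and $1\le\alpha\le K/3$.

**Result 1 (ground-state energy).** *Uniformly in $\mu$, $K$ and $M$,*

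$$\min E=-\kappa M+N_*D_*+O\big(D_*^{2/3}\big).\tag{10}$$

**Result 2 (shape).** *Consider parameters with $D_*\to\infty$ and rasters with $D\le(1+o(1))D_*$. Ground states satisfy this bound. So do Boltzmann samples, with probability tending to one, if $\beta/\log K\to\infty$. Then only $O(\sqrt\alpha)$ spikes lie outside the core, and the following hold.*

*(a) If $\liminf\lambda_*/(2\sqrt{g\alpha})>1$, there is a time $t_0$ such that the spike set of every core neuron differs by $o(\alpha)$ spikes from*

$$\{t_0+k\mu+x \bmod K:\ (k,x)\in\mathbb Z^2\cap L\mathcal W\}.\tag{11}$$

*(b) If $\limsup\lambda_*/(2\sqrt{g\alpha})<1$, the functions $\tilde n_j$ of the core are within $o(\alpha)$ in $L^1$ of the indicator of one band. Its two boundary curves wind along a vector $\gamma_{q,r}$ with $q\ge1$ and $\lambda(q,r)=(1+o(1))\lambda_*$. Each core spike set differs by $o(\alpha)+O(\lambda_*^2)$ spikes from a common square wave of period $K/q$ and pulse length $\alpha/q$.*

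The proofs are in Appendices A–C. The transition lies at $\alpha=\lambda_*^2/4g$. There the leading deficit stops growing as $\sqrt\alpha$ and becomes constant.

The square-wave description in (b) is informative when $\lambda_*^2\ll\alpha$. Closer to the transition, Result 2 determines how the band winds but not its outline.

Every network satisfying our assumptions has all the regimes described next. To check this, note that a vector of $\Gamma$ not parallel to a given $\gamma\in\Gamma\setminus\{0\}$ has length at least $K/|\gamma|$.

### B. Periodic states

Fix $r\ge1$. Let $rK=q\mu$, with $q$ coprime to $r$ and $1\ll q^2\ll\alpha$. Then $\gamma_{q,r}=(q,0)$ is much shorter than any nonparallel lattice vector.

Result 2(b) gives a rhythm of period $\mu/r$ filling the entire window. In particular, every harmonic of the delay is a ground state for suitable windows.

### C. Collapsed states

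*Point collapse.* If $1\ll\mu^2\ll\alpha$, the shortest vector is $\gamma_{1,0}=(1,-\mu)$. Up to $o(\alpha)$ spikes, the core fires in a single block of length $\alpha$.

*Periodic collapse.* If $1\ll\alpha\ll\mu^2\le K$, then $\lambda_*\asymp\mu\gg\sqrt\alpha$. The state is the oscillatory burst (11). Its number of cycles and its pulse length are both of order $\sqrt\alpha$.

## V. The shape of the oscillatory burst

### A. Homogeneous networks

Call a connected network *homogeneous* if there is a probability distribution $P_\Delta$ with the following property. At every neuron, the incoming synapses of any given delay $v$ have total weight $P_\Delta(v)$, and so do the outgoing ones. Such networks can be sparse. An example is a union of permutations, each with its own delay.

We assume $\phi(1)=1$ and (H2). Condition (H1) is then automatic. A group with $\Phi(B)=|B|$ receives no input from outside, so by balance it sends none, and it must be the whole network. Thus $\kappa=1$, every $\psi_j$ equals $\psi(w)=1-\phi(1-w)$, and $\Xi$ consists of circulations.

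Let $\Delta$ have law $P_\Delta$, and let $Y=\pm(\Delta-v)$ with $v$ real. We claim that

$$\frac1{N_*}\max_{\xi\in\Xi}\sum_e\pm\,\xi_e(\Delta_e-v)=\int_0^\infty\psi\big(\Pr(Y>y)\big)\,dy.\tag{12}$$

By the greedy formula, the right side is the maximum over all of $\mathcal P$. Let $Y_e=\pm(\Delta_e-v)$. The maximum is attained by $\xi_e=0$ for $Y_e\le0$ and

$$\xi_e=W_e\,\frac{\psi(\Pr(Y\ge Y_e))-\psi(\Pr(Y>Y_e))}{\Pr(Y=Y_e)}\qquad\text{for }Y_e>0 .$$

This vector lies in $\mathcal P$, because the fractions are slopes of a piecewise linear interpolant of the concave function $\psi$. It is a circulation, because $\xi_e/W_e$ depends only on the delay. This proves Eq. (12).

Let $F$ and $Q$ be the distribution function and quantile function of $\Delta$. For $0<s<1$ define

$$c(s)=Q\big(\phi^{-1}(s)\big),\qquad d(s)=Q\big(1-\phi^{-1}(s)\big).\tag{13}$$

For uniformly distributed $s$ we have $\Pr(c>y)=\psi(1-F(y))$ and $\Pr(d\le y)=\psi(F(y))$. Since $c$ is nondecreasing and $d$ is nonincreasing, the two cases of Eq. (12) equal

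$$\int_0^1(c-v)_+=\max_s\int_s^1(c-v),\qquad \int_0^1(v-d)_+=\max_s\int_s^1(v-d).$$

These values of the support function determine the polygon:

$$\mathcal W=\Big\{(s-1,x):\ 0\le s\le1,\ \ -\int_s^1(c-\mu)\le x\le-\int_s^1(d-\mu)\Big\}.$$

Substituting into Eq. (11) gives the following.

**Result 3 (quantile law).** *For a homogeneous network, $g=\int_0^1s\,[c(s)-d(s)]\,ds$. In regime (a) of Result 2, every neuron fires, up to $o(\alpha)$ spikes, in the pulses*

$$\Big[\,t_0-L\int_s^1c,\ \ t_0-L\int_s^1d\,\Big],\qquad s=1-\frac kL,\quad k=0,\dots,\lfloor L\rfloor.\tag{14}$$

The variable $s$ is the elapsed fraction of the cycles. The pulse train (14) has three notable properties.

1. **It is a chirp.** Successive onsets are separated by local averages of $c$, which rises through the delay quantiles. Successive offsets are separated by local averages of $d$, which falls through them.

2. **Its peak position does not depend on the delays.** The pulse length $L\int_s^1(c-d)$ attains its maximum at $s=\phi(1/2)$, because $c\le d$ before this point and $c\ge d$ after it. The maximum may extend over a plateau.

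3. **Nonlinearity gives it a direction in time.** The pulse length vanishes at $s=1$. At $s=0$ it equals
$$L\int_{\mathbb R}\big[1-\phi(F(y))-\phi(1-F(y))\big]dy .$$
By (H2) the delay is not constant. This length is therefore positive exactly when $\phi$ is not linear on $[0,1]$.

For an actual raster these properties hold on the scale of the whole burst. Result 3 does not fix each individual interval.

### B. Linear response

For $\phi(u)=u$ we have $c(s)=Q(s)$ and $d(s)=Q(1-s)$. The polygon is then, up to a shear and a translation, the lift zonoid of $P_\Delta$ [12], whose boundary is formed by generalized Lorenz curves. Its area is $g=G/2$, where $G=\langle|\Delta-\Delta'|\rangle$ for independent delays $\Delta,\Delta'$. Hence

$$D_*=\min\Big\{\sqrt{2G\alpha},\ \min_{(q,r)\ne(0,0)}\big\langle|q\Delta-rK|\big\rangle\Big\},\qquad L=\sqrt{2\alpha/G}.\tag{15}$$

Let $\mu_\Delta=\langle\Delta\rangle$. Since $\lambda(1,0)=\mu_\Delta$, regime (a) requires

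$$L<\mu_\Delta/G .$$

The relative spread of the delays thus limits how many times a burst can ring.

For $r\ne0$ and $q\ge0$, the triangle inequality gives $\lambda\ge qG/2$ and $\lambda\ge K-q\mu_\Delta$. Together they imply $K\le\lambda\,(1+2\mu_\Delta/G)$. If $K>\mu_\Delta+2\mu_\Delta^2/G$, every sustained rhythm therefore has a larger $\lambda$ than the single discharge. In such windows the transition from oscillatory to non-oscillatory collapse occurs at

$$\alpha_c=\frac{\mu_\Delta^2}{2G}.\tag{16}$$

### C. Quenched delays

Suppose now only that the network is strongly connected, that every neuron receives total weight one, that $\phi(1)=1$, and that (H2) holds. The delays may otherwise be assigned arbitrarily.

The core is again the whole network. Near zero, $\Xi$ coincides with the cone of nonnegative circulations, which is generated by directed cycles. Hence $\mathcal W$ ends in a vertex whose two sides correspond to the extreme mean delays of such cycles.

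In the last stage of the burst (11), the mean onset interval is therefore the largest mean delay around any directed cycle. The mean offset interval is the smallest.

## VI. Inferring delays

Result 3 can be read backwards. Suppose that the network is homogeneous and that $\phi$ is known and vanishes exactly on $[0,\theta]$.

The slopes of the two edges of the limiting burst give $Q$ almost everywhere on $(\theta,1)\cup(0,1-\theta)$. The shape depends on no other quantiles.

For $\theta\le1/2$, which includes linear response, the limiting shape of one burst therefore determines the entire delay distribution. No inference-precision parameter is needed, unlike in the autocorrelation method of Sec. VI of [1]. For $\theta>1/2$, the quantiles between $1-\theta$ and $\theta$ do not enter the shape.

## VII. Discussion and conclusions

With one spike per bin and a convex response, rhythms, single discharges and oscillatory bursts are solutions of one isoperimetric problem. The weights select the neurons that take part. The delay jitter then fixes a polygon. The latency and the window fix a torus, and the spike count decides between a droplet and a band.

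The analysis does not cover saturating or hard thresholds, inhibition, refractory periods longer than a bin, or fixed positive temperature. In particular, the simulations of [1] use a hard threshold and a mean delay of five bins, and are not a test of these formulas. Saturation generally destroys submodularity, and the shape of the burst in that case remains open.

## Appendix A: Upper bound

We construct a raster with $M$ spikes and $D\le D_*+C\sqrt{D_*}$. Note that $D_*$ is bounded below by a positive constant, since $\Gamma\subset\mathbb Z^2$. Also $D\le\kappa\alpha$ for every raster with $M$ spikes. We may therefore assume that $\alpha$ is large.

**The region.** Let $C_1$ be a large constant.

If $\lambda_*<2\sqrt{g\alpha}$, let $P$ be a straight band of area $\alpha-C_1\lambda_*$ along a vector attaining $\lambda_*$. That vector is primitive. The band and its complement both have width at least $\sqrt\alpha/C$.

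Otherwise let $P=(L-C_1)\mathcal W_0$. We check that it fits on the torus. Suppose that $\gamma_{q,r}\neq0$ joins two points of $L'\mathcal W_0$, with $L'<L$. Join this segment to the farthest point of the polygon on each side of it. The two triangles have total area $L'\lambda(q,r)/2$, which cannot exceed $gL'^2$. Thus

$$\lambda(q,r)<2gL=2\sqrt{g\alpha}\le\lambda_*,$$

a contradiction. So the $\Gamma$-translates of $L\mathcal W_0$ have disjoint interiors, and those of $P$ are at distance at least $C_1/C$ from each other.

In both cases $\operatorname{Per}(P)\le D_*$.

**The raster.** In the plane, write

$$P=\bigcap_m\{z:\ p_m\cdot z+b_m>0\},\qquad |p_m|=1 .$$

Let $a^m$ be a bounded minimizer in Eq. (8) for $p_m$, and let $\omega$ be uniform in the unit square. Let core neuron $j$ fire at those $z\in\mathbb Z^2$, taken modulo $\Gamma$, for which

$$p_m\cdot(z+\omega)+b_m+a^m_j>0\quad\text{for all }m .$$

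Averaging over $\omega$ turns Eq. (6) into an integral. The integrand vanishes beyond a bounded distance from $\partial P$, and the corners contribute $O(1)$. By Eq. (5), integration across side $m$ gives exactly $\tau(p_m)$ per unit length. Hence some $\omega$ yields a set of spikes $A$ with $D(A)\le D_*+C$.

**The spike count.** We have $|A|=N_*|P|+O(D_*)$, with a constant independent of $C_1$. For large $C_1$, the number $M-|A|$ of missing spikes therefore lies between $0$ and $CD_*$.

If $D_*$ is bounded, add them anywhere, at a cost of at most $\kappa/N_*$ each.

Otherwise, consider the sites of all core neurons in a lattice square of side $\lceil\sqrt{2(M-|A|)}\,\rceil$. The square embeds in the torus, because $\lambda_*\ge D_*\gg\sqrt{D_*}$. Since $\alpha\le K/3$, some translate of it is at least half empty. Fill that translate in lexicographic order of $(k,x,j)$ until there are $M$ spikes.

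The filled initial segment $A'$ has $D(A')\le C\sqrt{D_*}$ by Eq. (6). Submodularity and Eq. (3) give $D(A\cup A')\le D(A)+D(A')$, as required.

## Appendix B: Lower bound

Since $D\ge0$, we may assume that $D_*$ is large. Take a raster with $M$ spikes and $D\le2D_*$, and put $R=D_*^{1/3}$. After the spikes outside the core are deleted, Eq. (6) gives

$$\int_{\mathbb T}\mathcal L\big((\tilde n_j-\tilde n_i(\cdot-h_e))_e\big)\le D.\tag{B1}$$

### 1. From the raster to a smooth region

Equation (B1) implies $\|\tilde n_j-\tilde n_i(\cdot-h_e)\|_1\le CD$ for each core synapse. By connectedness and (H2), any two core neurons are joined by a walk of length $O(1+|z|)$ with any prescribed displacement $z\in\mathbb Z^2$. Thus, for all $i,j\in B_*$,

$$\|\tilde n_j-\tilde n_i(\cdot-z)\|_1\le C(1+|z|)D.\tag{B2}$$

For real $z$, the left side is a convex combination of its values at the four surrounding lattice points. So Eq. (B2) holds for all $z\in\mathbb R^2$.

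Let $\chi$ be a fixed smooth, compactly supported probability density. Put $\chi_R=R^{-2}\chi(\cdot/R)$ and $f_j=\chi_R*\tilde n_j$. Using Eq. (B2) and $\int\nabla^2\chi_R=0$, we find

$$\|f_j-\tilde n_j\|_1\le CRD,\qquad \|\nabla^2f_j\|_1+\|\nabla(f_j-f_i)\|_1\le CD/R.$$

Fix a core neuron $j_0$ and put $f=f_{j_0}$. Taylor's formula gives

$$\big\|f_j-f_i(\cdot-h_e)-(h_e\cdot\nabla f+f_j-f_i)\big\|_1\le CD/R .$$

By Jensen's inequality, Eq. (B1) remains true with $f_j$ in place of $\tilde n_j$. At each point $z$, take $a_j=f_j(z)$ in Eq. (8). Since $\mathcal L$ is Lipschitz,

$$\int_{\mathbb T}\tau(\nabla f)\le(1+C/R)\,D .$$

By the coarea formula, the left side equals $\int_0^1\operatorname{Per}(\{f>y\})\,dy$. By Sard's theorem we can choose a regular value $y\in(1/R,1-1/R)$ for which $S=\{f>y\}$ satisfies

$$\operatorname{Per}(S)\le(1+C/R)\,D.\tag{B3}$$

Because $\tilde n_{j_0}$ is binary, $|\mathbf 1_S-\tilde n_{j_0}|\le R\,|f-\tilde n_{j_0}|$. Using Eq. (B2) and $D_*^2\le4g\alpha$, we obtain

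$$\|\mathbf 1_S-\tilde n_j\|_1\le CR^2D\le C\alpha/R\qquad(j\in B_*).\tag{B4}$$

Together with Eq. (4), this gives $|S|=(1+O(1/R))\,\alpha\le K/2$.

### 2. Isoperimetry on the torus

We use the Wulff inequality and its quantitative form [13]. Neither requires $\mathcal W$ to be symmetric. For a bounded smooth planar region $U$,

$$\operatorname{Per}(U)=2\sqrt{g|U|}\,(1+\delta)\quad\text{with }\delta\ge0,$$

and some translate of $\sqrt{|U|/g}\;\mathcal W$ differs from $U$ by area at most $C\sqrt\delta\,|U|$.

The boundary of $S$ is a finite union of disjoint simple closed curves. There are two cases.

*Some curve is not contractible.* Disjoint noncontractible simple curves on a torus all have class $\pm\gamma_{q,r}$, for one primitive vector. The integral of $\nu$ along each of them is $\pm\gamma_{q,r}^\perp$. It is zero along contractible curves and along $\partial S$ as a whole, so the two signs occur equally often. By sublinearity of $\tau$, each opposite pair costs at least $\lambda(q,r)\ge\lambda_*$.

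*All curves are contractible.* They then bound discs that are nested or disjoint, with areas $A_1\ge A_2\ge\cdots$. The region outside all the discs is connected, so the discs cover either $S$ or its complement. Lift each disc to the plane. Apply the Wulff inequality to it, or to its point reflection if $S$ lies on the outer side of its boundary. This gives

$$\operatorname{Per}(S)\ge2\sqrt g\,\sum_m\sqrt{A_m}\ge2\sqrt{g|S|}.\tag{B5}$$

In either case, Eq. (B3) yields $D\ge(1-C/R)D_*$. With Appendix A, this proves Result 1.

## Appendix C: Limit shapes and Boltzmann samples

We now prove Result 2. The bound on spikes outside the core is Eq. (4). The region $S$ of Appendix B satisfies $\operatorname{Per}(S)\le(1+o(1))D_*$, and it approximates every $\tilde n_j$ of the core to within $o(\alpha)$.

**Case (a).** Here $\operatorname{Per}(S)<\lambda_*$, so all boundary curves are contractible. Equation (B5) gives

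$$\sum_m\sqrt{A_m}\le(1+o(1))\sqrt\alpha .$$

The discs are then too small to cover the complement of $S$, whose area is at least $(2-o(1))\alpha$. So they cover $S$, and

$$\sqrt{A_1}\ \ge\ \frac{\sum_mA_m}{\sum_m\sqrt{A_m}}\ \ge\ (1-o(1))\sqrt\alpha .$$

The other discs therefore have total area $o(\alpha)$. The largest disc is outermost, so $S$ lies on the inner side of its boundary and its perimeter is at most $\operatorname{Per}(S)$.

By the quantitative Wulff inequality, this disc is within area $o(\alpha)$ of a translate of $L\mathcal W$. Passing to lattice points changes $O(L)$ spikes. This gives Eq. (11).

**Case (b).** Here Eq. (B5) is impossible, so some curves are noncontractible. There is exactly one pair of them, since two pairs would cost at least $2\lambda_*$. Their class $\gamma=\gamma_{q,r}$ has $\lambda(q,r)=(1+o(1))\lambda_*$. We have $q\ne0$, because $\lambda(0,\pm1)\asymp K\gg D_*$, and we may take $q\ge1$.

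The remaining curves cost $o(\lambda_*)$ in total. They therefore enclose area $o(\lambda_*^2)=o(\alpha)$. Removing them leaves the required band.

To compare it with a square wave, consider the function

$$\vartheta(z)=\det(\gamma,z)/K \bmod 1$$

on $\mathbb T$. It is uniformly distributed, and its level sets are connected because $\gamma$ is primitive. At the lattice point representing time $t$, it equals $qt/K$.

Each of the two curves has length $O(\lambda_*)$, so $\vartheta$ varies along it by $O(\lambda_*^2/K)$. The curves thus lie in two straight strips of area $O(\lambda_*^2)$. The indicator of the band is constant on each of the at most two complementary strips.

The band therefore differs by area $O(\lambda_*^2)$ from the preimage under $\vartheta$ of an arc. Adjusting the arc to length $\alpha/K$ and passing to lattice points costs a further $o(\alpha)+O(\lambda_*^2)$. This is the stated square wave.

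**Boltzmann samples.** Consider rasters with $D\le x$, where $x\ge1$. By Eqs. (4) and (6), such a raster has at most $Cx$ spikes outside the core and at most $Cx$ nonzero values $Y_{et}$ on core synapses. These data and one further bit determine the raster, because (H2) makes the time-expanded core connected. There are therefore at most $K^{Cx}$ such rasters.

Let $D_0$ be the minimal deficit, and put $\eta=(\log K/\beta)^{1/2}$, which tends to zero. Then

$$\Pr\big[D>(1+\eta)D_0\big]\le\sum_{m\ge0}K^{C[(1+\eta)D_0+m+1]}\,e^{-\beta N_*(\eta D_0+m)}\longrightarrow0,$$

since $\beta\eta/\log K\to\infty$. By Result 1, $D_0=(1+o(1))D_*$. This completes the proof of Result 2.
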